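# Large deviations of local eigenvector processes of generalized Wigner matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute the exponential cost for finitely many bulk eigenvectors of a real generalized Wigner matrix to spread their mass unevenly over the coordinates. We assume that the normalized entries have a common density $e^{-V}$ with $c\le V''\le C$, and that the variances have a continuous limiting profile. For Gaussian entries, the partial sums of products of eigenvector coordinates satisfy a joint large deviation principle at speed $N$, with an explicit rate function depending on the profile and the energies. The same rate holds at continuous paths if the entries are sharp sub-Gaussian, or if the eigenvalues are at the center of the spectrum. At the center and for even $V$ we obtain the full principle, in which the cost of a jump depends on $V$. The proofs rest on a formula for the joint density of the eigenvectors, valid to exponential order at every orthonormal frame.

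## I. Introduction and main results

A bulk eigenvector of a Wigner matrix resembles a uniform point on the sphere in many respects. Finitely many of its coordinates are asymptotically Gaussian [BY17, BL26]. Its mass is evenly spread, in the sense of the Eigenstate Thermalization Hypothesis: for a bounded deterministic matrix $A$, any $\varepsilon,D>0$ and large $N$,
$$\mathbb P\Big(\big|\langle \mathbf u_k,A\mathbf u_k\rangle-\tfrac1N\operatorname{Tr}A\big|\ge N^{-1/2+\varepsilon}\Big)\le N^{-D}.$$
This was proved in [CES21], and for matrices with a variance profile in [ADXY24, ER24]. For permutation invariant Wigner matrices, [HK27] replaces $N^\varepsilon$ by the optimal logarithm. The fluctuations at scale $N^{-1/2}$ are Gaussian for Wigner matrices [CES22, BC24].

Benigni and Rezaei Feyzabady [BR25] studied these fluctuations as processes. Their basic example is
$$\mathbf X_{k,\ell}(t)=\sqrt{\frac{N}{1+\delta_{k\ell}}}\sum_{i\le Nt}\Big(\mathbf u_k(i)\mathbf u_\ell(i)-\frac{\delta_{k\ell}}N\Big),\qquad t\in[0,1],$$
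for which they obtain independent Brownian bridges. They call such processes *local*, because only finitely many eigenvectors are involved. The limit they state does not depend on the variances, the energy or the fourth moment of the entries.

We ask for the probability that these processes are of order $\sqrt N$ and follow prescribed paths. In other words, what does it cost for given eigenvectors to fail to thermalize in a given way? We find that the variances, the energy and the law of the entries all enter the answer.

The closest large deviation results concern the top of the spectrum. Guionnet and Husson [GH20] showed that the rate for the largest eigenvalue is universal among *sharp sub-Gaussian* laws, those with $\mathbb Ee^{t\xi}\le e^{t^2/2}$ for all $t$. Outside this class, universality fails through localization of the top eigenvector [AGH21, CDG23]. Variance profiles are treated in [Hus22, DGH24], and the top eigenvector of a spiked Gaussian matrix in [BG20]. In the bulk, [RV16] bounds the probability that a set of coordinates carries very little mass, and [FSS26] analyzes the density of an eigenvector of the Gaussian Rosenzweig–Porter model. We do not know of an earlier determination of an exponential rate for bulk eigenvectors under a nonconstant variance profile.

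**Definition 1.1.** Throughout, $W$ is an $N\times N$ real symmetric matrix with entries $w_{ij}=\sqrt{s_{ij}}\,\xi_{ij}$, where
$$\frac cN\le s_{ij}=s_{ji}\le\frac CN,\qquad \sum_j s_{ij}=1.$$
The $(\xi_{ij})_{i\le j}$ are independent copies of a centered variable $\xi$ of variance one. Its density is $e^{-V}$, with $V\in C^2(\mathbb R)$ and $0<c\le V''\le C$. We say that $W$ *has profile* $\mathsf s$ if $\mathsf s$ is continuous on $[0,1]^2$ and $\max_{i,j}|Ns_{ij}-\mathsf s(i/N,j/N)|\to0$.

Fix $p\ge1$ and $\alpha>0$, and take indices $\alpha N\le k_1<\dots<k_p\le(1-\alpha)N$. The eigenvalues are ordered increasingly and the eigenvectors receive independent uniform signs. Let $\gamma_k$ be the $k/N$-quantile of the semicircle law $\rho_{sc}$, and set
$$\mathbf U=(\mathbf u_{k_1},\dots,\mathbf u_{k_p})\in\mathbb R^{N\times p},\qquad \Gamma=\operatorname{diag}(\gamma_{k_1},\dots,\gamma_{k_p}).$$
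A *frame* is a matrix $U\in\mathbb R^{N\times p}$ with $U^\top U=\mathrm{Id}$. We view its rows $U_i$ as column vectors in $\mathbb R^p$ and put $\mu_U=\sum_iU_iU_i^\top\delta_{i/N}$. This measure encodes all the processes above, since
$$\mu_{\mathbf U}([0,t])_{ab}=\delta_{ab}\frac{\lfloor Nt\rfloor}N+\sqrt{\frac{1+\delta_{ab}}N}\,\mathbf X_{k_a,k_b}(t).$$

Let $\mathcal M_p$ be the set of measures on $[0,1]$ with values in positive semidefinite $p\times p$ matrices and total mass $\mathrm{Id}$. It is compact for the bounded Lipschitz distance $d$, which metrizes weak convergence. Continuous paths correspond to atomless measures. Define
$$\overline P(\mu)=\lim_{\varepsilon\to0}\limsup_{N\to\infty}\frac1N\log\mathbb P\big(d(\mu_{\mathbf U},\mu)<\varepsilon\big),$$
and define $\underline P(\mu)$ likewise with $\liminf$. If $\overline P=\underline P=-I$ on $\mathcal M_p$, then $\mu_{\mathbf U}$ satisfies the large deviation principle at speed $N$ with rate $I$ [DZ98, Theorem 4.1.11].

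Write $\mu'$ for the density of the absolutely continuous part of $\mu$, and set
$$H(\mu)=-\frac12\int_0^1\log\det\mu'(x)\,dx,\qquad S\mu(x)=\int\mathsf s(x,y)\,\mu(dy).$$
For a diagonal matrix $E$ and a continuous $\varphi:[0,1]\to\mathbb R^{p\times p}$, let $\Phi=\varphi(x)+\varphi(y)^\top$ and
$$\mathcal Q_E(\mu,\varphi)=\int\operatorname{Tr}\big(E\varphi(x)\mu(dx)\big)-\frac14\iint\mathsf s(x,y)\operatorname{Tr}\big(\Phi\,\mu(dx)\,\Phi^\top\mu(dy)\big).$$
The supremum $Q_E(\mu)=\sup_\varphi\mathcal Q_E(\mu,\varphi)$ is finite, see (3.1). Our rate function is
$$I_E(\mu)=H(\mu)+\frac12\int_0^1\log\det S\mu(x)\,dx+Q_E(\mu)-\frac14\operatorname{Tr}E^2. \tag{1.1}$$
At the center of the spectrum it reduces to
$$I_0(\mu)=\frac12\int_0^1\log\frac{\det S\mu(x)}{\det\mu'(x)}\,dx .$$

**Theorem 1.2.** *Let $W$ be as in Definition 1.1 with profile $\mathsf s$, and suppose that $\Gamma\to E$.*

1. *We have $\underline P(\mu)\ge-I_E(\mu)$ for every $\mu\in\mathcal M_p$.*
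2. *If $\xi$ is Gaussian, $\mu_{\mathbf U}$ satisfies the large deviation principle at speed $N$ with rate $I_E$.*
3. *If $\xi$ is sharp sub-Gaussian, or if $E=0$, then $\overline P(\mu)=\underline P(\mu)=-I_E(\mu)$ for every atomless $\mu$.*

Within our class, Gaussian entries therefore make deviations least likely. Section III shows that in (3) neither the condition on $(\xi,E)$ nor the absence of atoms can be dropped.

At the center of the spectrum we can also compute the cost of jumps. Consider a finite, possibly empty, family $\mathbf v=(x_l,v_l)_l$ in $[0,1]\times\mathbb R^p$, where the $x_l$ need not be distinct. Call it *admissible* for $\mu$ if $\mu^{\mathbf v}=\mu-\sum_lv_lv_l^\top\delta_{x_l}$ is positive semidefinite. Let $\varrho^{\mathbf v}_x$ be the density of
$$\sum_l\sqrt{\mathsf s(x,x_l)}\,\xi_lv_l+\big(S\mu^{\mathbf v}(x)\big)^{1/2}\mathcal N,$$
where the $\xi_l$ are copies of $\xi$, $\mathcal N$ is a standard Gaussian vector, and all are independent.

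**Theorem 1.3.** *Let $W$ be as in Definition 1.1 with profile $\mathsf s$. If $V$ is even and $\Gamma\to0$, then $\mu_{\mathbf U}$ satisfies the large deviation principle at speed $N$ with rate*
$$J(\mu)=H(\mu)-\sup_{\mathbf v\text{ admissible}}\int_0^1\log\big((2\pi)^{p/2}\varrho_x^{\mathbf v}(0)\big)\,dx .$$

The next proposition describes the effect of the profile.

**Proposition 1.4.** *Let $E=\operatorname{diag}(E_1,\dots,E_p)$ with $-2<E_1\le\dots\le E_p<2$.*

1. *If $\mathsf s\equiv1$, then $I_E=H$. In general $I_E\ge(1-\|E\|^2/4)I_0$, and $I_E(\mu)>0$ unless $\mu=\mathrm{Id}\,dx$.*
2. *If $p=1$ and $|E|\ge1/2$ is given, the function $I_E$ determines $\mathsf s$.*
3. *Let $p=2$ and $\tilde I(\nu_1,\nu_2)=\inf\{I_E(\mu):\mu_{11}=\nu_1,\ \mu_{22}=\nu_2\}$. If $\mathsf s\equiv1$, then $\tilde I(\nu_1,\nu_2)=I_{E_1}(\nu_1)+I_{E_2}(\nu_2)$. For any other profile there is a $\nu$ such that $\tilde I(\nu,\nu)<I_{E_1}(\nu)+I_{E_2}(\nu)$ for all sufficiently small $E$.*

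For Gaussian entries, $\tilde I$ is the joint rate of the mass distributions of two eigenvectors. Near the center of the spectrum, two eigenvectors thus deviate independently exactly when the profile is constant.

Both theorems come from a pointwise estimate of the law of $\mathbf U$, which needs no limiting profile. Put $M=\sqrt NW$. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean structure on vectors and matrices, and $\|\cdot\|$ for the operator norm. For a frame $U$ and $\theta\in\mathbb R^{N\times p}$, let
$$L_U(\theta)=\log\mathbb Ee^{\langle\theta,MU\rangle},\qquad d\mathbb P_\theta=e^{\langle\theta,MU\rangle-L_U(\theta)}d\mathbb P .$$
Let $g_i^\theta$ be the density on $\mathbb R^p$ of the row $(MU)_i$ under $\mathbb P_\theta$. This row is a sum of independent vectors.

**Theorem 1.5.** *Let $W$ be as in Definition 1.1. Then $\mathbf U$ has a density $f$ with respect to the uniform probability on frames such that, uniformly over all frames $U$ and all indices as above,*
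$$\log f(U)=\frac N4\operatorname{Tr}\Gamma^2+\inf_\theta\Big\{L_U(\theta)-\sqrt N\langle\theta,U\Gamma\rangle+\sum_{i=1}^N\log\big((2\pi)^{p/2}\|g_i^\theta\|_\infty\big)\Big\}+O\big(N^{1-\frac1{2p+8}}\big).$$
*The same holds with the infimum restricted to $|\theta|\le C_0\sqrt N$, for any large enough constant $C_0$.*

The proof starts from a Kac–Rice change of variables for eigenpairs, a classical device [EKS94] also used in [FSS26]. The resulting determinant is handled by concentration, in the spirit of [BBM22]. It remains to evaluate the density of $MU$, whose rows are dependent and can be far from Gaussian. The main new step is Lemma 2.4: to exponential order, the maximum of this density is the product of the maxima for the rows.

Our assumptions exclude discrete entries and edge eigenvectors. In the cases not covered by Theorem 1.2(2), (3) or Theorem 1.3, we obtain the finite-$N$ formula and the lower bound, but no limiting rate.

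## II. Proof of main results

Constants $c,C$ depend only on $p$, $\alpha$ and Definition 1.1. We use the following weak form of eigenvalue rigidity.

**Proposition 2.1** ([EYY12, Theorem 2.2]). *For any $\varepsilon,D>0$ and large $N$, we have $\max_j|\lambda_j(W)-\gamma_j|\le N^{-2/3+\varepsilon}$ with probability at least $1-N^{-D}$.*

Call a density $e^{-\Psi}$ on a Euclidean space *regular* if $c\le\nabla^2\Psi\le C$, with constants independent of $N$ and of the dimension. For densities on $\mathbb R^p$, put $d_3(g,h)=\sup\{|\int\phi\,(g-h)|:\|\phi\|_{C^3}\le1\}$. We collect some standard facts.

**Lemma 2.2.**

(a) *Regularity is preserved by products, exponential tilts, conditioning on an affine subspace, and images under linear maps $A$ with $c\le AA^\top\le C$.*

(b) *If $g$ is regular in dimension $n$, then $c^n\le\|g\|_\infty\le C^n$, its mode is within $C\sqrt n$ of its mean, and $|\nabla\log g(b)|^2\le C\log(\|g\|_\infty/g(b))$ for all $b$.*

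(c) *Regular laws satisfy the Poincaré, logarithmic Sobolev and Gaussian concentration inequalities with uniform constants.*

(d) *If $g,h$ are regular on $\mathbb R^p$, then $\|g-h\|_\infty\le Cd_3(g,h)^{1/(p+4)}$.*

(e) *Let $\zeta_j$ be independent regular real variables, and let $a_j\in\mathbb R^p$ satisfy $c\le\sum a_ja_j^\top\le C$. Replace any of the $\zeta_j$ having $|a_j|\le\delta$ by Gaussians of the same mean and variance. Then the density of $\sum a_j\zeta_j$ changes by at most $C\delta^{1/(p+4)}$ in supremum norm.*

*Proof.* In (a), only marginals need comment. The potential of the marginal in a group of coordinates $y$ has Hessian $\mathbb E[\nabla_y^2\Psi\mid y]-\operatorname{Cov}(\nabla_y\Psi\mid y)\le C$. The lower bound is Prékopa's theorem applied to $\Psi-c|y|^2/2$.

For (b), compare $\Psi$ with quadratics centered at the mode $x_*$. Integration by parts gives $c\,\mathbb E|x-x_*|^2\le\mathbb E\langle\nabla\Psi(x),x-x_*\rangle=n$. One gradient step from $b$ decreases $\Psi$ by at least $|\nabla\Psi(b)|^2/(2C)$, which gives the last bound. Part (c) is the Bakry–Émery criterion [BGL14].

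In (d), both densities are bounded and $C$-Lipschitz. If $|g-h|=r$ at some point, then $g-h$ keeps its sign and has modulus at least $r/2$ on a ball of radius $cr$. A bump function of height $r^3$ on this ball gives $d_3(g,h)\ge cr^{p+4}$. In (e), Lindeberg's replacement bounds $d_3$ by $C\sum_{|a_j|\le\delta}|a_j|^3\le C\delta$, and (d) applies. ∎

Fix a frame $U$ and let $\sigma_{ij}=\sqrt{Ns_{ij}}$. The matrix $MU$ lies in $T_U=\{B:U^\top B\text{ is symmetric}\}$, whose orthogonal complement is $\{U\Omega:\Omega^\top=-\Omega\}$. We have
$$\langle\theta,MU\rangle=\sum_{i\le j}t_{ij}\xi_{ij},\qquad t_{ij}=t_{ij}(\theta)=\frac{\sigma_{ij}}{1+\delta_{ij}}\big(\langle\theta_i,U_j\rangle+\langle\theta_j,U_i\rangle\big).$$
Thus $L_U(\theta)=\sum_{i\le j}\psi(t_{ij})$, where $\psi(t)=\log\mathbb Ee^{t\xi}$. Under $\mathbb P_\theta$ the entries stay independent and regular, uniformly in $\theta$. In particular $c\le\psi''\le C$ and $|\psi'''|\le C$.

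The $t_{ij}$ vanish on $T_U^\perp$. Since $|\theta U^\top+U\theta^\top|^2=2|\theta|^2+2\operatorname{Tr}((U^\top\theta)^2)$, we also have
$$c|\theta|^2\le\sum_{i\le j}t_{ij}^2\le C|\theta|^2\qquad(\theta\in T_U). \tag{2.1}$$
Hence $MU$ has a regular density $g$ on $T_U$. Set $B_0=\sqrt NU\Gamma$. As $MU$ is centered, Lemma 2.2(b) gives
$$|\nabla\log g(B)|\le C(|B|+\sqrt N),\qquad g(B_0)\ge e^{-CN}. \tag{2.2}$$

**Lemma 2.3.** *Uniformly in $U$,*
$$\log f(U)=\frac{Np}2\log(2\pi)+\frac N4\operatorname{Tr}\Gamma^2+\log g(B_0)+O(N^{7/8}\log N).$$

*Proof.* Complete $U$ to an orthogonal matrix $(U,O)$. Put $M'=O^\top MO$ and $W'=M'/\sqrt N$, with eigenvalues $\nu_1\le\dots\le\nu_{N-p}$. Since $|M'|^2+|MU|^2$ is comparable to $|M|^2$, the pair $(M',MU)$ has a regular density $q$. The conditional density $q(\cdot\mid M')$ of $MU$ is regular, hence bounded by $C^N$.

*Change of variables.* For $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$, consider $U\Lambda U^\top+OW'O^\top$. Up to a null set, the columns of $U$ are its eigenvectors of indices $k_1,\dots,k_p$ exactly when $\lambda$ belongs to
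$$\mathcal D(M')=\{\lambda_1<\dots<\lambda_p:\ \nu_{k_a-a}<\lambda_a<\nu_{k_a-a+1}\text{ for all }a\}.$$
A variation $\dot U=U\Omega+OK$, $\dot\Lambda$ of the eigenpairs produces a variation $\dot W$ with
$$\dot WU=U(\dot\Lambda+\Omega\Lambda-\Lambda\Omega)+O(K\Lambda-W'K).$$
In the coordinates $(W',WU)$, the Jacobian is therefore a constant depending on $p$ times
$$D(\lambda,M')=\prod_{a<b}|\lambda_a-\lambda_b|\prod_{a,j}|\lambda_a-\nu_j|.$$
We obtain the density
$$f(U)=\kappa_N\int dM'\int_{\mathcal D(M')}D(\lambda,M')\,q(M',\sqrt NU\Lambda)\,d\lambda, \tag{2.3}$$
where, by Stirling's formula,
$$\kappa_N=c_pN^{\dim T_U/2}\prod_{a=1}^p\operatorname{vol}(\mathbb S^{N-a})=(2\pi e)^{Np/2}e^{O(\log N)} .$$
Put $\ell=\frac14\operatorname{Tr}\Gamma^2-\frac p2$. We must show that the double integral in (2.3) equals $g(B_0)\exp(N\ell+O(N^{7/8}\log N))$.

*The spectrum of $W'$.* Let $w(M')$ be the Wasserstein-1 distance between the empirical spectral measure of $W'$ and $\rho_{sc}$. By interlacing, the spectral measures of $W'$ and $W$ are at distance at most $C\|W\|/N$. Proposition 2.1 and $\mathbb E|W|^2=N$ then give $\mathbb Ew\le CN^{-1/2}$. By the Hoffman–Wielandt inequality, $w$ is a $C/N$-Lipschitz function of $(\xi_{ij})$. Thus $\mathcal G=\{w\le N^{-1/4}\}$ satisfies
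$$\mathbb P(\mathcal G^c)\le e^{-cN^{3/2}}. \tag{2.4}$$

Suppose that $w(M')\le2N^{-1/4}$ and $\lambda\in\mathcal D(M')$, and let $\eta=N^{-1/8}$. The Kolmogorov distance to $\rho_{sc}$ is at most $C\eta$. So $|\lambda_a-\gamma_{k_a}|\le C\eta$, and at most $CN\eta$ of the $\nu_j$ lie within $\eta$ of $\lambda_a$. Test the spectral measure against the $\eta^{-1}$-Lipschitz function $\log\max(|x-\lambda_a|,\eta)$, and recall that $\int\log|x-y|\,\rho_{sc}(dx)=y^2/4-1/2$ for $|y|\le2$. This gives
$$\log D\le N\ell+CN^{7/8}. \tag{2.5}$$
If moreover every factor of $D$ is at least $cN^{-4}$, it gives
$$\log D\ge N\ell-CN^{7/8}\log N. \tag{2.6}$$

*Upper bound.* By (2.2), $g(\sqrt NU\Lambda)\le g(B_0)e^{CN^{7/8}}$ when $|\Lambda-\Gamma|\le C\eta$. With (2.5), this bounds the contribution of $\mathcal G$ as required. Since $|\lambda_a|\le\|W'\|$ on $\mathcal D(M')$, the contribution of $\mathcal G^c$ is at most
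$$C^N\,\mathbb E\big[(1+2|W|)^{pN}\mathbf 1_{\mathcal G^c}\big]\le N^{CN}e^{-cN^{3/2}}.$$
This is negligible by (2.2).

*Lower bound.* Let $\mathcal G_1=\{M'\in\mathcal G:q(B_0\mid M')\ge g(B_0)/4\}$. By (2.2) and (2.4),
$$\int_{\mathcal G_1}q(M',B_0)\,dM'\ge\tfrac34g(B_0)-C^N\mathbb P(\mathcal G^c)\ge\tfrac12g(B_0).$$
For $M'\in\mathcal G_1$, Lemma 2.2(b) bounds the gradient of $\log q(\cdot\mid M')$ at $B_0$ by $C\sqrt N$. Therefore
$$q(M',\sqrt NU\Lambda)\ge e^{-CN^{7/8}}q(M',B_0)\qquad\text{if }|\Lambda-\Gamma|\le C\eta .$$

On matrices with simple spectrum, let $\mathcal T$ be the map which keeps the eigenvectors of $M'$ and replaces $\nu_j$ by $\nu_j+jN^{-4}$. It is injective. Its Jacobian is at least one by Weyl's integration formula, since all eigenvalue differences increase.

The map $\mathcal T$ moves $M'$ by at most $N^{-2}$. On $\mathcal G$ we have $|M'|\le CN^{3/2}$, so $|\nabla\log q|\le CN^{3/2}$ along this displacement. Replacing $M'$ by $\mathcal TM'$ thus changes $q(M',\sqrt NU\Lambda)$ by at most a factor two.

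Finally, $w(\mathcal TM')\le2N^{-1/4}$, and $\mathcal D(\mathcal TM')$ contains a cube of side $cN^{-4}$ on which (2.6) applies. Restricting (2.3) to $\mathcal T\mathcal G_1$ and to these cubes proves the lower bound. ∎

The next lemma separates the rows of $MU$. It makes no delocalization assumption on $U$.

**Lemma 2.4.** *Let $g^\theta$ be the density of $MU$ on $T_U$ under $\mathbb P_\theta$. Uniformly in $U$ and $\theta$,*
$$\log\|g^\theta\|_\infty=\sum_{i=1}^N\log\|g_i^\theta\|_\infty+O\big(N^{1-\frac1{2p+8}}\big).$$

*Proof.* We work under $\mathbb P_\theta$. Let $\Omega$ be an independent standard Gaussian vector in the space of antisymmetric $p\times p$ matrices, and put $Y=MU+U\Omega$. Then $Y$ is regular on all of $\mathbb R^{N\times p}$. Let $G_i$ be the density of the rows $(Y_i,\dots,Y_N)$, with $G_{N+1}=1$. The ratio $\|G_1\|_\infty/\|g^\theta\|_\infty$ depends only on $p$.

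With $\delta_i=|U_i|+\sqrt N|U_i|^2$, we claim that
$$\big|\log\|G_i\|_\infty-\log\|G_{i+1}\|_\infty-\log\|g^\theta_i\|_\infty\big|\le C\delta_i^{1/(p+4)}. \tag{2.7}$$
Since $\sum\delta_i\le C\sqrt N$, the lemma follows by summing and using Hölder's inequality.

Let $h_b$ be the conditional density of $Y_i$ given that $Y'=(Y_j)_{j>i}$ equals $b$. It is regular, so $c\le\|h_b\|_\infty\le C$, and
$$\|G_i\|_\infty=\max_b\,G_{i+1}(b)\|h_b\|_\infty .$$
The left side of (2.7) is therefore bounded, and we may assume that $\delta_i$ is small.

For the upper bound in (2.7), take $b$ attaining this maximum. For the lower bound, take $b$ to be the mode of $G_{i+1}$. In both cases $G_{i+1}(b)\ge c\|G_{i+1}\|_\infty$, so Lemma 2.2(b) gives the dimension-free estimate
$$|\nabla\log G_{i+1}(b)|\le C. \tag{2.8}$$
By Lemma 2.2(d), it suffices to deduce from (2.8) that $d_3(h_b,g_i^\theta)\le C\delta_i$.

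Let $\zeta=(\xi_{ij})_{j=1}^N$, with law $\nu$. Write $Y'=K\zeta+R$, where $(K\zeta)_j=\sigma_{ij}\xi_{ij}U_i$ for $j>i$. Then $R$ is independent of $\zeta$ and $\|K\|\le C|U_i|$.

Let $A$ be the linear map sending all the entries and $\Omega$ to $Y'$. By (2.1), $c\le AA^\top\le C$. The corresponding matrix for $R$ is $AA^\top-KK^\top\ge c/2$, because $\delta_i$ is small. Hence $R$ has a regular density $r$.

The conditional law $\nu_b$ of $\zeta$ given $Y'=b$ is regular, and
$$\frac{d\nu_b}{d\nu}(\zeta)=\frac{r(b-K\zeta)}{G_{i+1}(b)}.$$
Put $F(\zeta)=(\nabla\log r)(b-K\zeta)$. Its mean under $\nu_b$ is $\nabla\log G_{i+1}(b)$. Its Jacobian matrix has $N$ columns and operator norm at most $C|U_i|$. By (2.8) and the Poincaré inequality,
$$\int|F|^2d\nu_b\le C+CN|U_i|^2 .$$
The logarithmic Sobolev inequality for $\nu$ now bounds the relative entropy:
$$\operatorname{Ent}(\nu_b\mid\nu)\le C\int|K^\top F|^2d\nu_b\le C\delta_i^2 .$$
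The row $(MU)_i$ is a function of $\zeta$. By Pinsker's inequality, its conditional law is within $C\delta_i$ of $g_i^\theta$ in total variation.

It remains to bound $Y_i-(MU)_i=\Omega^\top U_i$ under the conditioning. Let $A_0$ be the contraction $\Omega\mapsto((U\Omega)_j)_{j>i}$. By Gaussian integration by parts, the conditional mean of $\Omega$ is $-A_0^\top\nabla\log G_{i+1}(b)$, which is bounded by (2.8). Its conditional variance is bounded by Lemma 2.2(a) and (c). Thus $\mathbb E[\,|\Omega^\top U_i|\mid Y'=b]\le C\delta_i$, and $d_3(h_b,g_i^\theta)\le C\delta_i$. ∎

*Proof of Theorem 1.5.* For every $\theta$,
$$g(B_0)=e^{L_U(\theta)-\langle\theta,B_0\rangle}g^\theta(B_0)\le e^{L_U(\theta)-\langle\theta,B_0\rangle}\|g^\theta\|_\infty .$$
For $\theta=-\nabla\log g(B_0)$, the point $B_0$ is critical for the concave function $\log g^\theta$, so equality holds. This $\theta$ has norm at most $C\sqrt N$ by (2.2). Lemmas 2.3 and 2.4 conclude the proof. ∎

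We now integrate $f$ against the uniform probability $\mathbb P_0$ on frames. The rate $H$ for $\mathbb P_0$ is of a known type, see [LS87, GNR19]. We include a proof because we need to control individual rows.

**Lemma 2.5.** *Let $\mu\in\mathcal M_p$.*

(a) *We have $\lim_{\varepsilon\to0}\limsup_N\frac1N\log\mathbb P_0(d(\mu_U,\mu)<\varepsilon)\le-H(\mu)$.*

(b) *Let $H(\mu)<\infty$, let $\mathbf v$ be admissible, and choose distinct indices $j_l$ with $j_l/N\to x_l$. There are sets $\mathcal A_N$ of frames with $\mathbb P_0(\mathcal A_N)\ge e^{-NH(\mu)-o(N)}$ on which, uniformly, $\mu_U\to\mu$, $U_{j_l}\to v_l$, and all other rows have norm at most $N^{-1/3}$.*

*Proof.* Let $Z\in\mathbb R^{N\times p}$ have independent $\mathcal N(0,1/N)$ entries. Then $U=Z(Z^\top Z)^{-1/2}$ is uniform and independent of $Z^\top Z$, which tends to $\mathrm{Id}$ in probability.

(a) By this independence, it suffices to prove the bound for $\mu_Z=\sum Z_iZ_i^\top\delta_{i/N}$. Partition $[0,1]$ into intervals whose interior endpoints are not atoms of $\mu$. Let $m$ equal $\mu(\Delta)/|\Delta|$ on each interval $\Delta$, and let $\chi=(m+\eta\,\mathrm{Id})^{-1}$ with $\eta>0$. The functional $\nu\mapsto\int\operatorname{Tr}((\mathrm{Id}-\chi)\,d\nu)$ is continuous and nonnegative at $\mu$. Moreover
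$$\mathbb E\exp\Big(\frac N2\int\operatorname{Tr}\big((\mathrm{Id}-\chi)\,d\mu_Z\big)\Big)=\prod_i\det\chi(i/N)^{-1/2}.$$
By Markov's inequality, the limit in (a) is at most $\frac12\int\log\det(m+\eta\,\mathrm{Id})$. As the mesh tends to zero, $m\to\mu'$ almost everywhere. The logarithms are uniformly integrable because $\int\operatorname{Tr}m=p$. Let the mesh and then $\eta$ tend to zero.

(b) Define $m$ in the same way from $\mu^{\mathbf v}$. It is positive definite since $H(\mu)<\infty$. Change the law of $Z$ so that row $j_l$ is $\mathcal N(v_l,\mathrm{Id}/N)$ and every other row $i$ is $\mathcal N(0,m(i/N)/N)$. The relative entropy divided by $N$ tends to
$$\frac12\int(\operatorname{Tr}m-p-\log\det m)+\frac12\sum_l|v_l|^2=-\frac12\int\log\det m\le H(\mu),$$
where the last step is Jensen's inequality.

Under the new law, $Z^\top Z\to\mathrm{Id}$ and $\mu_U\to m\,dx+\sum v_lv_l^\top\delta_{x_l}$ in probability. The conditions on the rows hold with probability tending to one. Apply the inequality $\log P(\mathcal A)\ge-(\operatorname{Ent}(\tilde P\mid P)+\log2)/\tilde P(\mathcal A)$, with $P$ the old law and $\tilde P$ the new one. Then let the mesh tend to zero slowly with $N$. ∎

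*Proof of Theorem 1.2.* Let $L_U^*$ be the Legendre transform of $L_U$, and let $\delta=\max_j|U_j|$. We first show that, along any sequence of frames with $\mu_U\to\mu$ and $\delta\to0$,
$$\frac1N\log f(U)=\frac14\operatorname{Tr}E^2-\frac12\int\log\det S\mu-\frac1NL_U^*(B_0)+o(1). \tag{2.9}$$
Let $|\theta|\le C_0\sqrt N$. By Lemma 2.2(e), uniformly in $i$ and $\theta$,
$$\log\big((2\pi)^{p/2}\|g_i^\theta\|_\infty\big)=-\frac12\log\det\sum_j\sigma_{ij}^2\psi''(t_{ij})U_jU_j^\top+o(1).$$
Since $|\psi''(t)-1|\le C|t|$, replacing $\psi''$ by $1$ changes the sum over $i$ by at most
$$C\sum_{i,j}|U_j|^2\big(|\theta_i||U_j|+|\theta_j||U_i|\big)\le C\delta\sqrt N|\theta|=o(N).$$
Also $\sum_j\sigma_{ij}^2U_jU_j^\top=S\mu(i/N)+o(1)$, uniformly in $i$. By (2.1), the supremum defining $L_U^*(B_0)$ is attained in $|\theta|\le C_0\sqrt N$ if $C_0$ is large. So Theorem 1.5 gives (2.9). If $\xi$ is Gaussian, each $g_i^\theta$ is Gaussian and $\psi''\equiv1$, so (2.9) holds without the condition $\delta\to0$.

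Write $\mathsf s_{ij}=\mathsf s(i/N,j/N)$ and
$$L^G(\theta)=\frac14\sum_{i,j}\mathsf s_{ij}\big(\langle\theta_i,U_j\rangle+\langle\theta_j,U_i\rangle\big)^2 .$$
Expanding the definition of $\mathcal Q_E$ shows that
$$\sqrt N\langle\theta,UE\rangle-L^G(\theta)=N\mathcal Q_E(\mu_U,\varphi)\qquad\text{if }\ \theta_i=\sqrt N\varphi(i/N)U_i\ \text{ for all }i. \tag{2.10}$$

*Upper bounds.* If $\xi$ is sharp sub-Gaussian, which includes the Gaussian case, then $L_U\le\frac12\sum_{i\le j} t_{ij}^2\le(1+o(1))L^G$. Applying (2.10) with each fixed $\varphi$ gives
$$\liminf\frac1NL_U^*(B_0)\ge Q_E(\mu)\qquad\text{whenever }\mu_U\to\mu .$$
If $E=0$ this holds for every $\xi$, because $L_U^*\ge0=Q_0$.

If $\mu$ is atomless, $\mu_U\to\mu$ forces $\delta\to0$. So in cases (2) and (3), formula (2.9) holds along every sequence with $\mu_U\to\mu$. A diagonal argument gives
$$\lim_{\varepsilon\to0}\limsup_N\sup_{d(\mu_U,\mu)<\varepsilon}\frac1N\log f(U)\le\frac14\operatorname{Tr}E^2-\frac12\int\log\det S\mu-Q_E(\mu).$$
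With Lemma 2.5(a), we obtain $\overline P(\mu)\le-I_E(\mu)$.

*Lower bound.* We may assume $H(\mu)<\infty$. Take $U\in\mathcal A_N$ from Lemma 2.5(b) with $\mathbf v$ empty. By (2.9), it suffices to prove that $L_U^*(B_0)\le NQ_E(\mu)+o(N)$.

Let $\theta\in T_U$ maximize $\sqrt N\langle\theta,UE\rangle-L^G(\theta)$. Then $|\theta|\le C\sqrt N$. This function is constant in the directions of $T_U^\perp$, so its full gradient vanishes:
$$M^GU=\sqrt NUE,\qquad M^G_{ij}=\mathsf s_{ij}\big(\langle\theta_i,U_j\rangle+\langle\theta_j,U_i\rangle\big).$$
Row $i$ of this equation says that $\theta_i=\sqrt N\varphi(i/N)U_i$, where
$$\varphi(x)=S\mu_U(x)^{-1}\Big(E-N^{-1/2}\sum_j\mathsf s(x,j/N)U_j\theta_j^\top\Big).$$
We have $S\mu_U\ge c$ and $\sum_j|U_j||\theta_j|\le C\sqrt N$. So these functions $\varphi$ form a bounded equicontinuous family, and $\mathcal Q_E(\mu_U,\varphi)=\mathcal Q_E(\mu,\varphi)+o(1)$.

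It also follows that $|t_{ij}|\le C\sqrt N|U_i||U_j|\le CN^{-1/6}$. Now $\nabla L_U(\theta)=\tilde MU$, with $\tilde M_{ij}=\sigma_{ij}\psi'(t_{ij})$. Off the diagonal, $\tilde M_{ij}=(1+o(1))M_{ij}^G$ uniformly. The squares of the diagonal entries of both matrices sum to at most $CN\sum|U_i|^4=o(N)$. Therefore
$$|\nabla L_U(\theta)-B_0|^2=o(N),\qquad\text{and likewise}\qquad L_U(\theta)=L^G(\theta)+o(N).$$
By (2.1), $L_U$ is uniformly strongly convex on $T_U$. Together with (2.10), this yields
$$L_U^*(B_0)\le\langle\theta,B_0\rangle-L_U(\theta)+C|\nabla L_U(\theta)-B_0|^2\le NQ_E(\mu)+o(N).$$
This proves (1), and with the upper bounds it proves (2) and (3). ∎

*Proof of Theorem 1.3.* Since $\Gamma\to0$, (2.2) gives $\log g(B_0)=\log g(0)+o(N)$. The densities $g$ and $g_i^0$ are even and log-concave, so they are maximal at the origin. Lemmas 2.3 and 2.4 then give, uniformly in $U$,
$$\log f(U)=\sum_i\log\big((2\pi)^{p/2}g_i^0(0)\big)+o(N).$$

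Suppose that $\mu_U\to\mu$, that finitely many pairs $(j_l/N,U_{j_l})$ converge to a family $\mathbf v$, and that all other rows have norm at most $\delta$. Then $\mathbf v$ is admissible. In $(MU)_i=\sum_j\sigma_{ij}\xi_{ij}U_j$, replace the variables attached to the other rows by Gaussians. Their total covariance is $S\mu^{\mathbf v}(i/N)+o(1)$. By Lemma 2.2(d) and (e),
$$g_i^0(0)=\varrho^{\mathbf v}_{i/N}(0)+O(\delta^{1/(p+4)})+o(1)$$
uniformly in $i$. The function $x\mapsto\varrho_x^{\mathbf v}(0)$ is continuous by Lemma 2.2(d). It lies between $c$ and $C$, as does $g_i^0(0)$. Hence
$$\frac1N\log f(U)=\int_0^1\log\big((2\pi)^{p/2}\varrho_x^{\mathbf v}(0)\big)dx+O(\delta^{1/(p+4)})+o(1). \tag{2.11}$$

For fixed $\delta$, a frame has at most $p/\delta^2$ rows of norm larger than $\delta$. So every sequence with $\mu_U\to\mu$ has a subsequence of the above form. Letting $\delta\to0$ and using Lemma 2.5(a) gives $\overline P\le-J$. Conversely, for each admissible $\mathbf v$, (2.11) holds on the sets of Lemma 2.5(b) with $\delta=N^{-1/3}$. This gives $\underline P\ge-J$. ∎

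## III. Examples of rate functions

The first four examples prove Proposition 1.4. The last two show how universality fails outside Theorem 1.2(3).

*Constant profile.* The functional $\mathcal Q_E(\mu,\cdot)$ is concave, since $\operatorname{Tr}(\Phi A\Phi^\top B)\ge0$ for positive semidefinite $A,B$. If $\mathsf s\equiv1$, the constant $\varphi=E/2$ is a critical point because $\mu$ has mass $\mathrm{Id}$. Thus $Q_E=\frac14\operatorname{Tr}E^2$. Since also $S\mu=\mathrm{Id}$, we get $I_E=H$. For a general profile, bounding $\mathsf s$ below and rescaling $\varphi$ gives
$$0\le Q_E(\mu)\le\frac{\operatorname{Tr}E^2}{4\min\mathsf s}. \tag{3.1}$$

*General profile.* Suppose $H(\mu)<\infty$. By Jensen's inequality,
$$\log\det S\mu(x)\ge\int\mathsf s(x,y)\log\det\mu'(y)\,dy,$$
with equality only if $\mu$ has no singular part and $\mu'$ is constant. Integrating in $x$ shows that $I_0(\mu)>0$ unless $\mu=\mathrm{Id}\,dx$.

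Next, $Q_{rE}=r^2Q_E$, so $I_{rE}=I_0+r^2(I_E-I_0)$. For $0<r<2/\|E\|$, Theorem 1.2(1) at the energies $rE$ forces $I_{rE}\ge0$, since probabilities are at most one. Letting $r\to2/\|E\|$ gives $I_E\ge(1-\|E\|^2/4)I_0$. This proves Proposition 1.4(1).

For a closed form, take $p=1$ and $\mathsf s(x,y)=1+a\cos2\pi(x-y)$ with $|a|<1$. With $\hat\mu=\int e^{2\pi ix}\mu(dx)$,
$$I_0(\mu)=H(\mu)+\frac12\log\frac{1+\sqrt{1-a^2|\hat\mu|^2}}2 .$$

*Small deviations.* Let $p=1$ and $\mu=(1+\varepsilon h)\,dx$, with $h$ bounded and of mean zero. View $S$ as a self-adjoint operator on $L^2([0,1])$. It fixes the constants and has norm at most $1-c$ on their orthogonal complement. Substituting $\varphi=E(\frac12+\varepsilon\chi)$ gives
$$\mathcal Q_E(\mu,\varphi)=\frac{E^2}4-\varepsilon^2E^2\Big(\frac14\langle h,Sh\rangle+\langle\chi,Sh\rangle+\frac12\langle\chi,(1+S)\chi\rangle\Big)+O\big(\varepsilon^3(1+\|\chi\|_2^2)\big).$$
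The second order term is maximal at $\chi=-(1+S)^{-1}Sh$. Adding $I_0(\mu)=\frac{\varepsilon^2}4\langle h,(1-S^2)h\rangle+O(\varepsilon^3)$, we find
$$I_E(\mu)=\frac{\varepsilon^2}4\langle h,R_E(S)h\rangle+O(\varepsilon^3),\qquad R_E(z)=\frac{(1-z)\big((1+z)^2-E^2z\big)}{1+z}. \tag{3.2}$$
Thus $I_E$ determines $R_E(S)$ on functions of mean zero. Now
$$-(1+z)^2R_E'(z)=2z(1+z)^2+E^2(1-2z-z^2)$$
is affine in $E^2$. At $E^2=4$ it equals $2(1-z)^2(z+2)$. At $E^2=\frac14$ it equals $\frac14(8z^3+15z^2+6z+1)$, whose minimum on $[-1,1]$ is $\frac5{64}$, at $z=-\frac14$. So $R_E$ is injective on $(-1,1)$ when $\frac12\le|E|<2$. Then $R_E(S)$ determines $S$ and its continuous kernel $\mathsf s$, which proves Proposition 1.4(2).

It was observed in [ADXY24], from the two-resolvent law, that the covariances of eigenvector overlaps should depend on the profile and the energy. Formula (3.2) points the same way. It suggests that the Brownian bridge covariance in [BR25] must be modified by $R_E(S)^{-1}$ when the profile is not constant. A large deviation principle does not imply a central limit theorem, and we do not prove one here.

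*Two eigenvectors.* If $\mathsf s\equiv1$, Hadamard's inequality gives $H(\mu)\ge H(\mu_{11})+H(\mu_{22})$, with equality for diagonal $\mu$. So $\tilde I$ is additive.

Otherwise there are $y,z$ with $\mathsf s(\cdot,y)\ne\mathsf s(\cdot,z)$. Take
$$\mu_{11}=\mu_{22}=\nu=\tfrac12\,dx+\tfrac14(\delta_y+\delta_z),\qquad\mu_{12}=\tfrac14(\delta_y-\delta_z).$$
Then $\mu\in\mathcal M_2$ and $H(\mu)=2H(\nu)<\infty$, while
$$\det S\mu(x)=S\nu(x)^2-\tfrac1{16}\big(\mathsf s(x,y)-\mathsf s(x,z)\big)^2 .$$
Hence $I_0(\mu)<2I_0(\nu)$. By (3.1), $I_E(\mu)<I_{E_1}(\nu)+I_{E_2}(\nu)$ for small $E$, which proves Proposition 1.4(3). The two eigenvectors lower their joint cost by making the off-diagonal process $\mathbf X_{k_1,k_2}$ macroscopic as well.

*Jumps.* Let $p=1$ and $E=0$, and let $V$ be even with $\mathbb E\xi^4>3$. Suppose that $H(\mu)<\infty$ and that $\mu$ has an atom at $x_1$. Take $\mathbf v=(x_1,v)$ with $v$ small, and put $\varepsilon=\mathsf s(x,x_1)v^2/S\mu(x)$. Then
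$$\sqrt{2\pi S\mu(x)}\;\varrho_x^{\mathbf v}(0)=\frac{\mathbb Ee^{-\varepsilon\xi^2/(2-2\varepsilon)}}{\sqrt{1-\varepsilon}}=1+\frac{\mathbb E\xi^4-3}8\,\varepsilon^2+O(\varepsilon^3).$$
So $J(\mu)<I_0(\mu)$. A positive fourth cumulant makes every discontinuous path of finite cost exponentially more likely than it is for Gaussian entries.

*Singular continuous paths.* Let $p=1$, $s_{ij}=1/N$ and $E\neq0$, and let $\xi$ be symmetric but not sharp sub-Gaussian. We adapt the localization on about $\sqrt N$ coordinates found for the top eigenvector in [AGH21, CDG23]. By Legendre duality and symmetry, there is $x_0$ of the same sign as $E$ with $\psi^*(x_0)<x_0^2/2$.

Let $\mu=\frac12dx+\frac12\nu$, where $\nu$ is the Cantor measure. Choose $n=\lfloor E\sqrt N/(2x_0)\rfloor$ distinct indices $j$ such that the empirical measure of the points $j/N$ tends to $\nu$. In the proof of Lemma 2.5(b), give these rows the mean $(2n)^{-1/2}$ and take $m=\frac12$. The entropy computation is unchanged. We obtain sets of unit vectors $u$, of $\mathbb P_0$-measure at least $e^{-NH(\mu)-o(N)}$, on which $\mu_u\to\mu$. The chosen coordinates are $(1+o(1))(2n)^{-1/2}$, and the others are at most $N^{-1/3}$ in modulus.

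The matrix $\Delta=\sqrt N\gamma_{k_1}uu^\top$ satisfies $\Delta u=B_0$, so $\langle\theta,B_0\rangle=\sum_{i\le j}\Delta_{ij}t_{ij}$. Its entries tend to $x_0$ when both indices are chosen, and uniformly to zero otherwise. Since $\psi^*(x)\sim x^2/2$ at the origin,
$$L_u^*(B_0)\le\sum_{i\le j}\psi^*(\Delta_{ij})=\frac{NE^2}4-\frac{n^2}2\Big(\frac{x_0^2}2-\psi^*(x_0)\Big)+o(N).$$
As $n^2$ is of order $N$, (2.9) gives $\underline P(\mu)>-H(\mu)=-I_E(\mu)$, although $\mu$ is atomless. Among the symmetric laws of Definition 1.1, sharp sub-Gaussianity is therefore necessary for Theorem 1.2(3) at $E\ne0$, already for one eigenvector and the constant profile.

## References

[ADXY24] A. Adhikari, S. Dubova, C. Xu, J. Yin, *Eigenstate thermalization hypothesis for generalized Wigner matrices*, Electron. J. Probab. 29 (2024).

[AGH21] F. Augeri, A. Guionnet, J. Husson, *Large deviations for the largest eigenvalue of sub-Gaussian matrices*, Comm. Math. Phys. 383 (2021).

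[BBM22] G. Ben Arous, P. Bourgade, B. McKenna, *Exponential growth of random determinants beyond invariance*, Probab. Math. Phys. 3 (2022).

[BC24] L. Benigni, G. Cipolloni, *Fluctuations of eigenvector overlaps and the Berry conjecture for Wigner matrices*, Electron. J. Probab. 29 (2024).

[BG20] G. Biroli, A. Guionnet, *Large deviations for the largest eigenvalues and eigenvectors of spiked Gaussian random matrices*, Electron. Commun. Probab. 25 (2020).

[BGL14] D. Bakry, I. Gentil, M. Ledoux, *Analysis and geometry of Markov diffusion operators*, Springer, 2014.

[BL26] L. Benigni, P. Lopatto, *Quantitative eigenvector universality for generalized Wigner matrices*, arXiv:2606.06419.

[BR25] L. Benigni, M. Rezaei Feyzabady, *Convergence of local eigenvector processes of generalized Wigner matrices*, arXiv:2509.19581.

[BY17] P. Bourgade, H.-T. Yau, *The eigenvector moment flow and local quantum unique ergodicity*, Comm. Math. Phys. 350 (2017).

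[CDG23] N. A. Cook, R. Ducatez, A. Guionnet, *Full large deviation principles for the largest eigenvalue of sub-Gaussian Wigner matrices*, arXiv:2302.14823.

[CES21] G. Cipolloni, L. Erdős, D. Schröder, *Eigenstate thermalization hypothesis for Wigner matrices*, Comm. Math. Phys. 388 (2021).

[CES22] G. Cipolloni, L. Erdős, D. Schröder, *Normal fluctuation in quantum ergodicity for Wigner matrices*, Ann. Probab. 50 (2022).

[DGH24] R. Ducatez, A. Guionnet, J. Husson, *Large deviation principle for the largest eigenvalue of random matrices with a variance profile*, arXiv preprint (2024).

[DZ98] A. Dembo, O. Zeitouni, *Large deviations techniques and applications*, 2nd ed., Springer, 1998.

[EKS94] A. Edelman, E. Kostlan, M. Shub, *How many eigenvalues of a random matrix are real?*, J. Amer. Math. Soc. 7 (1994).

[ER24] L. Erdős, V. Riabov, *Eigenstate thermalization hypothesis for Wigner-type matrices*, Comm. Math. Phys. 405 (2024).

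[EYY12] L. Erdős, H.-T. Yau, J. Yin, *Rigidity of eigenvalues of generalized Wigner matrices*, Adv. Math. 229 (2012).

[FSS26] Y. V. Fyodorov, M. Shcherbina, T. Shcherbina, *Eigenvector occupation statistics and extremes in the Rosenzweig–Porter model*, arXiv:2611.12858.

[GH20] A. Guionnet, J. Husson, *Large deviations for the largest eigenvalue of Rademacher matrices*, Ann. Probab. 48 (2020).

[GNR19] F. Gamboa, J. Nagel, A. Rouault, *Sum rules and large deviations for spectral matrix measures*, Bernoulli 25 (2019).

[HK27] J. Henheik, A. Knowles, *Optimal eigenstate thermalization by relabelling*, arXiv:2612.50453.

[Hus22] J. Husson, *Large deviations for the largest eigenvalue of matrices with variance profiles*, Electron. J. Probab. 27 (2022).

[LS87] J. Lynch, J. Sethuraman, *Large deviations for processes with independent increments*, Ann. Probab. 15 (1987).

[RV16] M. Rudelson, R. Vershynin, *No-gaps delocalization for general random matrices*, Geom. Funct. Anal. 26 (2016).
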